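# Quantum Motif Clustering Without Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the three run-time theorems for quantum motif clustering due to Cade, Labib and Niesen. The original argument relies on quantum approximate counting and on a quantum graph sparsifier. We use neither. We write the motif graph as a list of unit-weight edges and sample from it using a fixed number of Grover iterations. The imported results about graphs and matrices are all classical. The proof also gives more: for a motif on $s$ vertices and a graph with $n$ vertices and maximum degree $d$, the two original bounds for approximate clustering are replaced by the single bound $\tilde O(nd^{(s-1)/2})$, plus the cost of $k$-means.

## 1 Introduction

Communities in a network are often better described by small recurring patterns, called *motifs*, than by single edges. In a payment network, for example, two accounts may be related because money often passes between them through a chain of intermediaries. Benson, Gleich and Leskovec [BGL16] proposed finding such communities by applying spectral clustering to a *motif graph*, whose weights count occurrences of the pattern. Obtaining this graph is the expensive step.

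Cade, Labib and Niesen [CLN23] gave three quantum algorithms for the task. The first lists all occurrences of the motif. The second estimates every weight by quantum counting, and a perturbation lemma shows that the errors are harmless. The third uses these estimates as an oracle for the quantum sparsifier of Apers and de Wolf [AdW22]. That sparsifier is itself built from graph spanners, a quantum shortest-path algorithm, fast hash functions of high independence, and a classical data structure for effective resistances.

Of the ingredients of the two approximate algorithms, we keep only the classical data structure. Our proof rests on two observations.

* The motif Laplacian is a sum over $N=O(nd^{s-1})$ easily computed terms, each either zero or a single unit-weight edge. We can sample these terms directly, so no weight has to be estimated.
* A Grover search of length $r$ that is stopped early returns each item with almost exactly $r^2$ times the probability of one classical trial. We therefore know how to reweight a sample without estimating a normalizing constant.

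One induction, in which a regularization parameter is repeatedly halved, then produces a sparse approximation of the motif graph.

**Earlier work.** Sampling by effective resistance is due to Spielman and Srivastava [SS11], and their data structure is queried in superposition in [AdW22]. The halving scheme is due to Miller and Peng [MP12], and we use it much as Kapralov et al. [KLM+14] do for graph streams. Weighted sampling by amplitude amplification goes back to Grover [Gro00]; see also [Ham22]. Aaronson and Ambainis [AA05] used the near-linearity of short amplification runs for spatial search. The indexing of motif occurrences along a spanning tree is taken from [CLN23].

The closest alternative to our sparsification step is the algorithm of Apers and Gribling [AG23]. It also avoids spanners, and with fast Laplacian solvers it gives the bound of our Lemma 7. However, it works with nested random subsets that are too large to store and must be simulated implicitly. We claim the proof of Lemma 7 and its application to motifs as new, but not its bound. In a different direction, Jiang and Peng [JP26] speed up triangle-based clustering by listing triangles.

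**Organisation.** Sections 2 and 3 fix the model and the problem, and Section 4 states the results. Section 5 records the classical tools. The proofs are in Section 6, and Section 7 describes what the approximation preserves. The Appendix treats a variant that needs no QRAM beyond the input.

## 2 Preliminaries

### 2.1 Notation

The input is an unweighted graph $G=(V,E)$ with $n$ vertices and maximum degree $d\ge1$. It may be directed. In that case the adjacency list of a vertex contains its neighbours in both directions, with the directions recorded, and degrees and distances ignore direction.

Let $1_u$ be the indicator vector of a vertex $u$. The Laplacian of an undirected graph with weights $w_{uv}$ is $\sum_{\{u,v\}}w_{uv}(1_u-1_v)(1_u-1_v)^T$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite, and $\pm A\preceq B$ means $-B\preceq A\preceq B$. The $i$-th smallest eigenvalue of $A$ is $\lambda_i(A)$.

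The notation $\tilde O$ hides powers of $\log n$. *With high probability* (w.h.p.) means with failure probability at most $n^{-\kappa}$, for any constant $\kappa$ chosen in advance.

### 2.2 Query and time complexity

We use the model of [CLN23, AdW22]. Run-time counts elementary gates, queries to the adjacency lists, and operations on a QRAM, a classically written memory that can be read in superposition. *Pre-processing* means sorting the lists and loading them into QRAM, at cost $\tilde O(nd)$.

Arithmetic, rotations and bounded-error subroutines can be implemented to any inverse-polynomial accuracy with polylogarithmic overhead. Our algorithms use polynomially many of them, so we treat them as exact.

## 3 Motif clustering

### 3.1 Graph motifs

A *motif* $M=(V_M,E_M,V_A)$ is a connected graph on a constant number $s\ge3$ of vertices, together with a set $V_A\subseteq V_M$ of at least two *anchor nodes*. Let $l\ge1$ be the largest distance in $M$ between two anchor nodes.

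An *assignment* is an isomorphism $\iota$ from $M$ onto an induced subgraph of $G$. Two assignments represent the same *instance* if they have the same sets $\iota(V_M)$ and $\iota(V_A)$. We write $\mathcal M$ for the number of instances. In run-times, $\mathcal M$ stands for $\max(\mathcal M,1)$, since ruling out an instance also requires a search.

### 3.2 The motif graph

The *motif graph* has vertex set $V$. The weight of $\{u,v\}$ is the number of instances with $u,v\in\iota(V_A)$. We denote its Laplacian by $\mathcal L$.

For a constant $k$, spectral clustering computes approximations to the first $k$ eigenvectors of a Laplacian and runs $k$-means on the resulting $n$ points. The latter step takes time $T_{k\text{-means}}\ge n$.

*Exact motif clustering* applies this procedure to the motif graph, with either its ordinary or its normalized Laplacian. *Approximate motif clustering* applies it to a Laplacian $\tilde{\mathcal L}$ satisfying

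$$(1-\epsilon)\mathcal L\preceq\tilde{\mathcal L}\preceq(1+\epsilon)\mathcal L \tag{1}$$

for an arbitrarily small constant $\epsilon\in(0,\frac12]$. Inequality (1) is the guarantee on which both approximate algorithms of [CLN23] base their clustering. They derive it from estimates of the individual weights, whereas we obtain it directly.

## 4 Results

All algorithms below succeed with high probability.

**Exact clustering.** The first statement is Theorem 1 of [CLN23].

**Theorem 1.** *Exact motif clustering can be performed by a quantum algorithm in expected time*

1. *$\tilde O(nd+\sqrt{nd^{s-1}\mathcal M}+T_{k\text{-means}})$, given classical or coherent access to the adjacency lists, sorted or not;*
2. *$\tilde O(\sqrt{nd^{s-1}\mathcal M}+T_{k\text{-means}})$, given coherent access to sorted lists;*
3. *$\tilde O(\sqrt{nd^{s}\mathcal M}+T_{k\text{-means}})$, given coherent access to unsorted lists.*

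**Approximate clustering.** The second statement contains Theorems 2 and 3 of [CLN23].

**Theorem 2.** *With any of these kinds of access, a quantum algorithm can output, in time $\tilde O(nd^{(s-1)/2})$, a graph with $\tilde O(n)$ edges whose Laplacian satisfies (1). Hence approximate motif clustering takes time*

$$\tilde O\big(nd^{(s-1)/2}+T_{k\text{-means}}\big).$$

**Summary.** The table compares the bounds, omitting $T_{k\text{-means}}$. Both ratios are at least one, because $l\ge1$ and $d\le n$.

| Result | Run-time | Ratio to our bound |
|---|---|---|
| [CLN23, Theorem 2] | $\tilde O(nd^{l+s/2-1})$ | $d^{l-1/2}$ |
| [CLN23, Theorem 3] | $\tilde O(\sqrt{n^3d^{s-2}})$ | $\sqrt{n/d}$ |
| Theorem 2 above | $\tilde O(nd^{(s-1)/2})$ | |

## 5 Classical tools

We import three classical results.

**Lemma 1** (Matrix concentration [Tro12]). *Let $Y_i$ be finitely many independent random $n\times n$ matrices with $0\preceq Y_i\preceq\rho I$ and $\sum_i\mathbb EY_i\preceq I$. For $0<\eta\le1$,*

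$$\Pr\Big[\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|>\eta\Big]\le2n\,e^{-\eta^2/(3\rho)}.$$

This is the matrix Bernstein inequality applied to $\pm(Y_i-\mathbb EY_i)$. Its variance parameter is at most $\rho$, since $\mathbb EY_i^2\preceq\rho\,\mathbb EY_i$.

In the next two lemmas, $H$ is the Laplacian of an explicitly given graph on $V$ with $m$ edges. Its weights, and the number $\lambda$, lie between $n^{-O(1)}$ and $n^{O(1)}$.

**Lemma 2** (Resistance estimates [SS11, Theorem 2]). *In time $\tilde O(m+n)$ one can build a table of size $\tilde O(n)$ from which, for any $b=1_u-1_v$, a number $R(b)$ is computed deterministically in time $\tilde O(1)$. W.h.p., for all such $b$,*

$$\tfrac12\,b^T(H+\lambda I)^{-1}b\le R(b)\le\tfrac32\,b^T(H+\lambda I)^{-1}b.$$

The cited theorem estimates all effective resistances of a connected graph. We apply it after joining a new vertex to all of $V$ by edges of weight $\lambda$. The resistance between $u$ and $v$ is then $b^T(H+\lambda I)^{-1}b$. Taking the median of independent copies boosts the success probability.

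**Lemma 3** (Approximate eigenvectors [ST14, KLP15]). *For constant $k$ and $\epsilon$, one can compute in time $\tilde O(m+n)$ orthonormal vectors $v_1,\dots,v_k$ such that w.h.p. $v_i^THv_i\le(1+\epsilon)\lambda_i(H)$ for all $i\le k$. The same holds for the normalized Laplacian.*

Lemma 3 is used only for the final clustering, which therefore costs $\tilde O(m+T_{k\text{-means}})$.

## 6 Quantum motif clustering

### 6.1 Preliminaries

The following subroutine is the quantum part of both algorithms. Throughout, $X$ is a set of size $N\le n^{O(1)}$.

**Lemma 4** (Short Grover runs). *Let $p:X\to[0,1]$ be coherently computable in time $T$, let $a=\frac1N\sum_xp_x$, and let $r\ge1$ be odd. There is a procedure $\mathbf{Sample}(p,r)$, running in time $\tilde O(rT)$, that returns either nothing or an element of $X$, with*

$$\Pr[x\text{ is returned}]=c\,\frac{r^2p_x}{N},\qquad 1-(r-1)^2a\le c\le1,$$

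*where $c$ does not depend on $x$.*

*Proof.* Write $r=2h+1$. Prepare the state

$$\frac1{\sqrt N}\sum_x|x\rangle\big(\sqrt{p_x}\,|1\rangle+\sqrt{1-p_x}\,|0\rangle\big).$$

Apply $h$ Grover iterations, each a sign flip on flag $1$ followed by the reflection about this state. Measure, and return $x$ if the flag is $1$.

If $a=0$, nothing is returned and we take $c=1$. Otherwise write $a=\sin^2\theta$. Each iteration is a rotation by $2\theta$, so the part of the state with flag $1$ gets multiplied by $\sin(r\theta)/\sin\theta$ [BHMT02]. Thus $c=\gamma^2$, where

$$\gamma=\frac{\sin r\theta}{r\sin\theta}=\frac1r\sum_{j=-h}^h\cos2j\theta .$$

Clearly $|\gamma|\le1$. Each term satisfies $\cos2j\theta=1-2\sin^2j\theta\ge1-2h^2a$. Hence $c\ge2\gamma-1\ge1-4h^2a$. ∎

Next we turn the motif graph into a list of edges. Let $S$ be the number of automorphisms of $M$ that map $V_A$ to itself. It is a known constant.

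**Lemma 5** (The edge list). *There is a set $X$ of size $N=\Theta(nd^{s-1})$ and there are vectors $b_x$, $x\in X$, each zero or of the form $1_u-1_v$, such that*

$$L:=\sum_{x\in X}b_xb_x^T=S\mathcal L .$$

*Only $O(\mathcal M)$ of the $b_x$ are non-zero. Given coherent access, the endpoints of $b_x$, or the fact that $b_x=0$, can be computed coherently in time $T=\tilde O(1)$ for sorted lists and $T=\tilde O(\sqrt d)$ for unsorted lists.*

*Proof.* Since $M$ is connected, we can number its vertices $1,\dots,s$ so that each $j\ge2$ has a neighbour $\pi(j)<j$. An index $x$ consists of a vertex $v_1\in V$, numbers $i_2,\dots,i_s\in\{1,\dots,d\}$, and two anchor nodes $\alpha<\beta$. Let $v_j$ be the $i_j$-th neighbour of $v_{\pi(j)}$. If all these neighbours exist and $j\mapsto v_j$ is an assignment, put $b_x=1_{v_\alpha}-1_{v_\beta}$. Otherwise put $b_x=0$.

Every assignment arises from exactly one tuple $(v_1,i_2,\dots,i_s)$. The assignments representing the same instance as $\iota$ are the maps $\iota\circ f$, with $f$ one of the $S$ automorphisms. So each instance contributes exactly $S$ edges between each pair of its anchor nodes. This proves the formula and the count.

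Computing $b_x$ takes $O(1)$ list queries and adjacency tests. A test is a binary search in a sorted list, or a Grover search in an unsorted one. ∎

From here on, the proofs use only this list.

### 6.2 Motif clustering with Grover search

For exact clustering we collect the whole list. The argument is the usual increasing search schedule [BBHT98], followed by coupon collecting.

**Lemma 6.** *If $t$ of the vectors $b_x$ are non-zero, with $t$ unknown, their indices can be found w.h.p. in expected time $\tilde O(T\sqrt{N(t+1)})$.*

*Proof.* Let $p$ be the indicator function of these indices, so that $a=t/N$. A *sweep* calls $\mathbf{Sample}(p,r)$ $\Theta(\log n)$ times for each $r=1,3,9,\dots$ up to $2\sqrt N$, and ends as soon as an index is returned. By Lemma 4, a returned index is uniform among the $t$ candidates.

For $t\ge1$, consider the largest power $r$ of $3$ with $(r-1)^2a\le\frac12$. It satisfies $r\le2\sqrt{N/t}$ and $9r^2a>\frac12$. A call with this $r$ succeeds with probability $cr^2a\ge\frac1{36}$, so w.h.p. the sweep succeeds by this point. For every $t\ge0$, a sweep therefore takes expected time $\tilde O(T\sqrt{N/(t+1)})$.

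Repeat sweeps and record the set $F$ of indices seen. Stop if a sweep fails, or if $C(|F|+1)\log n$ consecutive sweeps add nothing to $F$, where $C$ is a large constant. While $|F|<t$, a returned index is new with probability $1-|F|/t\ge1/(|F|+1)$. By a union bound, w.h.p. we do not stop early. By the coupon collector bound, the expected number of sweeps is $O((t+1)\log n)$. ∎

*Proof of Theorem 1.* Lemmas 5 and 6 give $\mathcal L=L/S$ exactly, in expected time $\tilde O(T\sqrt{nd^{s-1}\mathcal M})$. The motif graph has at most $t\le\sqrt{Nt}$ edges, so Lemma 3 clusters it within the stated bound. The two values of $T$ give parts 2 and 3. Pre-processing followed by part 2 gives part 1. ∎

### 6.3 Motif clustering via sampling

For approximate clustering we maintain a sparse Laplacian $H$ that agrees with $L$ up to an error $\delta(L+\lambda I)$, where $\delta=\epsilon/2\le\frac14$. When $\lambda$ is large, $H=0$ will do. Each $H$ supplies the sampling probabilities for the next, smaller value of $\lambda$.

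Let $r$ be the largest odd integer with $(r-1)^2\le\delta N/(2n)$. Let $q=\lceil C(N/r^2)\log n\rceil$, where $C$ is a large constant depending on $\delta$. Since $N\ge n$, we have $r=\Theta(\sqrt{N/n})$ and $q=O(n\log n)$.

> **Algorithm 1.** Set $H\leftarrow0$ and $\lambda\leftarrow2N/\delta$. While $\lambda>n^{-2}$:
>
> 1. Halve $\lambda$.
> 2. Build the table of Lemma 2 for $H$ and $\lambda$, and store it in QRAM. This gives coherent access to $p_x=\min\{1,R(b_x)/3\}$, where $R(0)=0$.
> 3. Call $\mathbf{Sample}(p,r)$ independently $q$ times. Replace $H$ by the sum, with multiplicity,
> $$H'=\sum_{x\text{ returned}}\frac{N}{qr^2p_x}\,b_xb_x^T.$$
>
> Return $H$.

**Lemma 7.** *Suppose $T=\tilde O(1)$. W.h.p., Algorithm 1 takes time $\tilde O(\sqrt{Nn})$ and returns a Laplacian $H$ with $O(n\log n)$ edges such that $\pm(H-L)\preceq\epsilon L$.*

*Proof.* We show that initially, and w.h.p. after every round,

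$$\pm(H-L)\preceq\delta(L+\lambda I). \tag{2}$$

Initially this holds because $0\preceq L\preceq2NI=\delta\lambda I$.

*The probabilities.* Assume (2) at the start of a round. Let $\lambda$ be the halved value, and put $K=L+\lambda I$ and $\tau_x=b_x^TK^{-1}b_x$. Since $b_xb_x^T\preceq L\preceq K$,

$$\tau_x\le1\qquad\text{and}\qquad\sum_x\tau_x=\operatorname{tr}(K^{-1}L)\le n .$$

By assumption, $\pm(H-L)\preceq\delta(L+2\lambda I)\preceq\frac12K$. Equivalently, $\frac12K\preceq H+\lambda I\preceq\frac32K$. Inverting and applying Lemma 2 gives $\tau_x/3\le R(b_x)\le3\tau_x$, and so

$$\tau_x/9\le p_x\le\tau_x. \tag{3}$$

*The samples.* The upper bound in (3) gives $a\le n/N$. By the choice of $r$, the factor in Lemma 4 satisfies $1-\delta/2\le c\le1$. The weights in step 3 give $\mathbb EH'=cL$, and hence

$$(1-\delta/2)L\preceq\mathbb EH'\preceq L. \tag{4}$$

Write $K^{-1/2}H'K^{-1/2}=\sum_{i=1}^qY_i$, where $Y_i$ is the contribution of the $i$-th call. The $Y_i$ are independent and positive semi-definite, and $\sum_i\mathbb EY_i\preceq I$ by (4). If the call returns nothing, then $Y_i=0$. If it returns $x$, the lower bound in (3) gives

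$$\|Y_i\|=\frac{N\tau_x}{qr^2p_x}\le\frac9{C\log n}.$$

By Lemma 1 with $\eta=\delta/2$, w.h.p. $\pm(H'-\mathbb EH')\preceq\frac\delta2K$. Together with (4), this proves (2) for $H'$. There are $O(\log n)$ rounds, so w.h.p. (2) holds throughout.

*Removing $\lambda$.* At the end, $\lambda\le n^{-2}$. Take $z\in\mathbb R^V$. Every edge of $H$ is an edge of $L$, so adding a constant to $z$ on a connected component of $L$ changes neither $z^TLz$ nor $z^THz$. We may therefore assume that $z$ vanishes at some vertex of each component. Cauchy–Schwarz along a path from $u$ to that vertex gives $z_u^2\le n\,z^TLz$. Thus $\lambda\|z\|^2\le z^TLz$, and (2) yields

$$|z^T(H-L)z|\le2\delta\,z^TLz=\epsilon\,z^TLz .$$

*Run-time.* Each $H$ has at most $q$ edges. Its weights lie between $n^{-O(1)}$ and $n^{O(1)}$ by (3), since $\tau_x\ge2/(2N+\lambda)$ whenever $b_x\ne0$. Step 2 therefore costs $\tilde O(n)$. Step 3 costs $\tilde O(qr)=\tilde O(\sqrt{Nn})$. ∎

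*Proof of Theorem 2.* Pre-process the input, which is affordable because $nd\le nd^{(s-1)/2}$. Run Algorithm 1 on the list of Lemma 5, aborting if it exceeds its time bound $\tilde O(\sqrt{Nn})=\tilde O(nd^{(s-1)/2})$. By Lemma 7, w.h.p. $\tilde{\mathcal L}=H/S$ satisfies (1). Cluster it using Lemma 3. ∎

## 7 Clustering on an approximate graph

We record two standard consequences of (1); compare [SS11]. First, the vectors that Lemma 3 computes from $\tilde{\mathcal L}$ are approximate eigenvectors of $\mathcal L$ itself. Indeed, by (1) and the Courant–Fischer theorem,

$$v_i^T\mathcal Lv_i\le\frac{1+\epsilon}{1-\epsilon}\,\lambda_i(\tilde{\mathcal L})\le\frac{(1+\epsilon)^2}{1-\epsilon}\,\lambda_i(\mathcal L).$$

Second, the diagonal entries in (1) show that the degree matrices satisfy $(1-\epsilon)\mathcal D\preceq\tilde{\mathcal D}\preceq(1+\epsilon)\mathcal D$. The isolated vertices of the motif graph can therefore be read off from our output. Once they are removed, the quotients

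$$\frac{z^T\mathcal Lz}{z^T\mathcal Dz}\qquad\text{and}\qquad\frac{z^T\tilde{\mathcal L}z}{z^T\tilde{\mathcal D}z}$$

agree within a factor $(1+\epsilon)/(1-\epsilon)$ for all $z\ne0$. Hence so do all conductances and all eigenvalues of the normalized Laplacians. This is consistent with the observation in [CLN23] that the two normalized Laplacians need not satisfy a matrix inequality like (1).

## 8 Conclusion

All three theorems of [CLN23] follow from one edge list and one sampling subroutine. Uniform samples recover the motif graph exactly, and samples weighted by resistance recover it spectrally. We kept $\epsilon$ constant, as in [CLN23], and did not optimize the dependence on it.

## Appendix: Working without additional QRAM

In [CLN23], the first two algorithms are described as needing no QRAM beyond access to the input. Our proof of Theorem 1 shares this property, since $F$ is only read classically. Algorithm 1 does read its table in superposition. We show that a variant avoids this and still meets the bound $\tilde O(nd^{l+s/2-1}+T_{k\text{-means}})$ of their second algorithm.

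For each pair of anchor nodes $\alpha<\beta$, split a spanning tree of $M$ into two trees rooted at $\alpha$ and $\beta$, as in [CLN23]. Following these trees as in Lemma 5, the assignments with $\iota(\alpha)=u$ and $\iota(\beta)=v$ are indexed within a *block* of $N'=d^{s-2}$ tuples. Only distinct $u,v$ at distance at most $l$ can occur. This gives $O(nd^l)$ blocks, which breadth-first search enumerates, and together they sum to the same matrix $L$.

Within a block, every non-zero $b_x$ equals $b=1_u-1_v$. So $p$ takes only one non-zero value there, which we compute classically and build into the circuit. If the block has $t$ non-zero entries, then $t\,bb^T\preceq K$. By (3), the sum of $p_x$ over the block is at most $t\,b^TK^{-1}b\le1$.

Now perform step 3 on each block separately and add the results. Take $r$ to be the largest odd integer with $(r-1)^2\le\delta N'/2$, and use $N'$ in place of $N$ in $q$ and in the weights. Every block has its own factor $c\in[1-\delta/2,1]$, so (4) still holds. The bound on $\|Y_i\|$ is unchanged, and the correctness proof of Lemma 7 applies.

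Finally, $r=\Theta(\sqrt{N'})$ and $q=O(\log n)$. Each $H$ therefore has $\tilde O(nd^l)$ edges, and each of the $O(\log n)$ rounds takes time $\tilde O(nd^l\sqrt{d^{s-2}})$, as required.

## References

[AA05] S. Aaronson and A. Ambainis. Quantum search of spatial regions. *Theory of Computing* 1, 2005.

[AdW22] S. Apers and R. de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. *SIAM J. Comput.* 51, 2022. arXiv:1911.07306.

[AG23] S. Apers and S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215, 2023.

[BBHT98] M. Boyer, G. Brassard, P. Høyer and A. Tapp. Tight bounds on quantum searching. *Fortschritte der Physik* 46, 1998.

[BGL16] A. R. Benson, D. F. Gleich and J. Leskovec. Higher-order organization of complex networks. *Science* 353, 2016.

[BHMT02] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305, 2002.

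[CLN23] C. Cade, F. Labib and I. Niesen. Quantum motif clustering. *Quantum* 7, 2023. arXiv:2111.13222.

[Gro00] L. K. Grover. Synthesis of quantum superpositions by quantum computation. *Phys. Rev. Lett.* 85, 2000.

[Ham22] Y. Hamoudi. Preparing many copies of a quantum state in the black-box model. arXiv:2207.11014, 2022.

[JP26] S. Jiang and P. Peng. Quantum algorithms for triangle cut sparsification. arXiv:2606.06287, 2026.

[KLM+14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014. arXiv:1407.1289.

[KLP15] I. Koutis, A. Levin and R. Peng. Faster spectral sparsification and numerical algorithms for SDD matrices. *ACM Trans. Algorithms* 12, 2015. arXiv:1209.5821.

[MP12] G. L. Miller and R. Peng. Iterative approaches to row sampling. Preprint, 2012.

[SS11] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.* 40, 2011. arXiv:0803.0929.

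[ST14] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* 35, 2014.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
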